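\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{center}
\Large Efficient weight vectors, minimax accuracy and the log-normal law
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Efficiency is widely regarded as a minimal requirement on a weight vector derived from a pairwise comparison matrix. We ask whether it is compatible with estimating the true weights as accurately as possible. The logarithmic errors of the comparisons are independent, with known scales and a known common density that is positive, even, unimodal, Lipschitz and of finite variance. Accuracy is measured by the worst-case mean squared error of the logarithmic weight ratios. For every order $n\ge4$ we prove that an efficient method attains the best accuracy for each choice of the scales if and only if the errors are log-normal. If the scales are equal and the density is real analytic with a nondegenerate mode, then either the errors are log-normal, or no efficient method attains the best accuracy once $n$ is large enough. On the positive side, for equal scales and a log-concave density, the best accuracy is attained by a method that is weakly efficient for all $n$ and efficient for $n\le4$. The bound $4$ is sharp.

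\medskip
\noindent\textit{Keywords}: multiple criteria analysis, pairwise comparison matrix, Pareto optimality, efficiency, minimax estimation, characterization of the normal law
\end{abstract}

\section{Introduction}

\subsection{Pairwise comparison matrices and efficiency}

A pairwise comparison matrix \cite{Saaty} of order $n\ge3$ is a positive matrix $\mathbf A=[a_{ij}]$ with $a_{ji}=1/a_{ij}$. Its entry $a_{ij}$ is a judgment of the ratio of the weights of items $i$ and $j$. A \emph{weighting method} is a Borel map that assigns to each such matrix a positive weight vector $\mathbf w$, defined up to a scalar factor.

\begin{definition}
Weight vector $\mathbf w'$ \emph{dominates} $\mathbf w$ if $|a_{ij}-w_i'/w_j'|\le|a_{ij}-w_i/w_j|$ for all $i\ne j$, and at least one of these inequalities is strict. Weight vector $\mathbf w$ is \emph{efficient} if no weight vector dominates it, and \emph{weakly efficient} if no $\mathbf w'$ makes all the inequalities strict. A method is (weakly) efficient if it returns a (weakly) efficient vector for every matrix.
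\end{definition}

We work with logarithms and write $b_{ij}=\log a_{ij}$, $y_i=\log w_i$ and $y_{ij}=y_i-y_j$. A weight vector is then a point of the space $Y$ of real $n$-vectors modulo constants. Lebesgue measure on $Y$ is obtained by fixing any one coordinate. The numbers $y_{ij}-b_{ij}$ are the \emph{residuals} of $y$. The known digraph criteria for the two kinds of efficiency take the following form.

\begin{theorem}[{\cite[Corollary 10]{BCC}, \cite[Lemma 3.1]{BF}}]\label{thm:known}
A weight vector is inefficient if and only if there is a nonempty proper set $S$ of items such that
\begin{equation}\label{eq:cut}
y_{ij}-b_{ij}>0\qquad\text{for all } i\in S,\ j\notin S .
\end{equation}
It fails to be weakly efficient if and only if, after relabelling the items, $y_{ij}-b_{ij}>0$ for all $i<j$.
\end{theorem}

In particular, $y$ is inefficient if the residuals $y_{in}-b_{in}$, $i<n$, are all positive or all negative. Let $\mathcal E(b)\subset Y$ denote the set of efficient vectors. By (\ref{eq:cut}), the set of pairs $(b,y)$ with $y\in\mathcal E(b)$ is closed.

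\subsection{Weighting as an estimation problem}

In the multiplicative error model \cite{CW,deJong} the items have true logarithmic weights $\theta\in Y$, and
\begin{equation}\label{eq:model}
b_{ij}=\theta_{ij}+\sigma_{ij}\varepsilon_{ij},\qquad 1\le i<j\le n .
\end{equation}
The $\varepsilon_{ij}$ are independent with a known density $f$. The known \emph{scales} $\sigma_{ij}>0$ describe how reliable the comparisons are. If the scales are equal, we take them to be $1$.

\begin{definition}
Let $\mathcal F$ be the class of probability densities on $\R$ that are positive, even, nonincreasing on $[0,\infty)$, Lipschitz and of finite variance.
\end{definition}

We assume $f\in\mathcal F$ throughout. The class contains the centred normal, Laplace and logistic densities, Student's densities with more than two degrees of freedom, and the finite mixtures of these. The multiplicative errors are log-normal when $f$ is normal.

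Put $\|y\|^2=\sum_{i<j}y_{ij}^2$. The \emph{risk} of a method $b\mapsto\delta(b)\in Y$ is $R(\theta,\delta)=\E\|\delta(b)-\theta\|^2$, computed under (\ref{eq:model}). The method is \emph{minimax} if $\sup_\theta R(\theta,\delta)$ is the smallest possible.

\begin{definition}[\cite{Pitman}]
Let $p_b$ be the probability density on $Y$ proportional to
\[
\prod_{i<j} f\left(\frac{y_{ij}-b_{ij}}{\sigma_{ij}}\right).
\]
Its mean $\hat y(b)$ is the \emph{Pitman weight vector}.
\end{definition}

The factors with $j=n$ give $p_b$ finite second moments, since the others are bounded. Using $y_{in}-b_{in}$ as variables of integration, dominated convergence shows that $\hat y$ is continuous. Moreover,
\begin{equation}\label{eq:inv}
\hat y\big([b_{ij}+x_{ij}]\big)=\hat y(b)+x\quad(x\in Y),\qquad \hat y(-b)=-\hat y(b).
\end{equation}
The Pitman method is minimax. We reprove this classical fact in Section \ref{sec:price}.

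\begin{example}\label{ex:normal}
If $f$ is normal, then so is $p_b$, and $\hat y(b)$ minimizes $\sum_{i<j}(y_{ij}-b_{ij})^2/\sigma_{ij}^2$. This is the weighted logarithmic least squares method, which gives the row geometric mean for equal scales. It is efficient, because under (\ref{eq:cut}) a small decrease of $y$ on $S$ would decrease the sum.
\end{example}

\subsection{Efficiency and accuracy}

Blanquero, Carrizosa and Conde \cite{BCC} showed that the row geometric mean is efficient, while the principal eigenvector need not be. Boz\'oki \cite{Bozoki} found inefficient eigenvectors at arbitrarily small inconsistency. Boz\'oki and F\"ul\"op \cite{BF} proved that the eigenvector is weakly efficient, and gave a linear program that replaces any inefficient vector by an efficient dominating one. Furtado and Johnson described all efficient vectors \cite{FJcomplete} and analysed the eigenvector and its relatives \cite{FJperron,FJnatural}. See \cite{BC} for a recent survey.

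This research takes inefficiency to be a defect. Boz\'oki and F\"ul\"op \cite[Section 6.2]{BF} propose efficiency as a criterion for comparing methods, and express the opinion that a dominating vector is to be preferred to the vector it dominates. Dominance, however, compares the weights with the judgments, while the aim in model (\ref{eq:model}) is to be close to the true weights. Statistical studies of that model, such as \cite{CW,deJong,SID}, concentrate on least squares. To our knowledge it has not been determined whether the two aims can conflict.

The closest statistical result is due to Kagan, Linnik and Rao \cite{KLR}: for samples of size at least three from a centred law, the Pitman estimator of location is the sample mean only if the law is normal. Their hypothesis is an exact linear formula for the estimator. Efficiency only excludes certain sign patterns of the residuals, and many nonlinear methods have it. We show that it still singles out the normal law.

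\subsection{Results of the paper}

Section \ref{sec:price} shows that an efficient minimax method exists exactly when the Pitman method is efficient. It also shows that, for equal scales and $n\ge4$, passing to a dominating vector is always harmless only if $f$ is normal. Section \ref{sec:weak} proves that, for equal scales and log-concave $f$, the Pitman method is weakly efficient, and efficient if $n\le4$. The Appendix gives a counterexample to efficiency with $n=5$.

The two main theorems follow. By Theorem \ref{thm:unequal}, for every $n\ge4$ and every non-normal $f\in\mathcal F$ there are scales for which no efficient method is minimax. Theorem \ref{thm:equal} reaches the same conclusion with equal scales for all large $n$, provided that the non-normal density $f\in\mathcal F$ is real analytic and $f''(0)<0$. Both theorems cover all efficient methods, with no continuity or invariance assumed. Section \ref{sec:concl} concludes with open questions.

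\section{The price of efficiency}\label{sec:price}

The first proof adds a constraint to the usual argument for the minimaxity of Pitman's estimator \cite{GS}.

\begin{proposition}\label{prop:price}
The Pitman method has a constant finite risk $R^*$ and is minimax. Every efficient method $\delta$ satisfies
\begin{equation}\label{eq:price}
\sup_\theta R(\theta,\delta)\ \ge\ R^*+\E\,\dist\big(\hat y(b),\mathcal E(b)\big)^2 ,
\end{equation}
where the last term does not depend on $\theta$. An efficient minimax method exists if and only if $\hat y(b)$ is efficient for every $b$.
\end{proposition}

\begin{proof}
Put $x_i=b_{in}$ and $z_{ij}=b_{ij}-x_{ij}$. Then $(x_i)_{i<n}$ and $(z_{ij})_{i<j<n}$ are volume preserving coordinates for $b$. We have $\hat y(b)=x+\hat y(z)$ and $\mathcal E(b)=x+\mathcal E(z)$. The density of $(x,z)$ is $q(\theta-x,z)$, where
\[
q(u,z)=\prod_{i<j}\sigma_{ij}^{-1}f\big((u_{ij}-z_{ij})/\sigma_{ij}\big).
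\]
So the law of $z$ does not depend on $\theta$, and the risk of $\hat y$ is
\[
R^*=\iint\|\hat y(z)-u\|^2q(u,z)\,du\,dz\le\iint\|u\|^2q(u,z)\,du\,dz<\infty .
\]

Suppose that $\delta(b)\in x+C(z)$ for all $b$, where either $C(z)=Y$ or $C(z)=\mathcal E(z)$. Let $B_M\subset Y$ be the ball of radius $M$ around $0$. Average the risk over $\theta\in B_{K+M}$, and keep only the part of the integral where $x\in B_K$ and $u=\theta-x\in B_M$. This gives
\[
\sup_\theta R(\theta,\delta)\ge\frac{|B_K|}{|B_{K+M}|}\int g_M(z)\,dz,\qquad
g_M(z)=\inf_{c\in C(z)}\int_{B_M}\|c-u\|^2q(u,z)\,du .
\]
The ratio of volumes tends to $1$ as $K\to\infty$. If $m_M$ is the mean of $q(\cdot,z)$ normalized on $B_M$, then
\[
g_M(z)=\int_{B_M}\Big(\|m_M-u\|^2+\dist(m_M,C(z))^2\Big)q(u,z)\,du ,
\]
and $m_M\to\hat y(z)$ as $M\to\infty$. Fatou's lemma gives minimaxity for $C(z)=Y$, and (\ref{eq:price}) for $C(z)=\mathcal E(z)$.

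The set of $b$ for which $\hat y(b)$ is inefficient is open, and the distance in (\ref{eq:price}) is positive on it. If this set is nonempty, it has positive probability because $f>0$, so no efficient method is minimax. If it is empty, $\hat y$ is an efficient minimax method.
\end{proof}

\begin{remark}
A method satisfying the first identity in (\ref{eq:inv}) has constant risk. So if the Pitman method is not efficient, it is strictly more accurate than every efficient method of this kind at every true weight vector.
\end{remark}

For a given matrix, the accuracy of a vector $y$ is measured by its \emph{conditional loss}
\[
\int\|y-\theta\|^2p_b(\theta)\,d\theta=\|y-\hat y(b)\|^2+\text{a term independent of }y .
\]
The preference for dominating vectors can be tested against it by the method of \cite{KLR}.

\begin{proposition}\label{prop:dom}
Let $n\ge4$ and let the scales be equal. Replacing a weight vector by a dominating one never increases the conditional loss, for any matrix, if and only if $f$ is normal.
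\end{proposition}

\begin{proof}
Let $\mathbf w'$ dominate $\mathbf w$. Order a pair so that $\rho=w_i/(a_{ij}w_j)\ge1$, and define $\rho'$ likewise from $\mathbf w'$. Positions $(i,j)$ and $(j,i)$ give $\rho'\le\rho$ and $1/\rho'\le2-1/\rho\le\rho$. So no residual grows in absolute value. For normal $f$ the conditional loss is the sum of the squared residuals plus a constant, hence it does not increase.

Conversely, define $y(t)$ by $y_{in}(t)=b_{in}+t$ for $i<n$. Then $y(0)$ dominates $y(t)$ for all $t\ne0$. So $\|y(t)-\hat y(b)\|^2$ is smallest at $t=0$, that is, $\sum_{i<n}(b_{in}-\hat y_{in}(b))=0$ for every $b$. Take $\theta=0$. In the coordinates of the previous proof, $\E[x\mid z]=-\hat y(z)=x-\hat y(b)$, so $\E[\sum_{i<n}\varepsilon_{in}\mid z]=0$. The variable
\[
\zeta=s(\varepsilon_{1n}-\varepsilon_{3n}-\varepsilon_{13})+t(\varepsilon_{2n}-\varepsilon_{3n}-\varepsilon_{23})
\]
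is a function of $z$. Therefore $\E[e^{\sqrt{-1}\,\zeta}\sum_{i<n}\varepsilon_{in}]=0$. For small $s,t$ this reads $\psi(s)+\psi(t)=\psi(s+t)$, where $\psi$ is the logarithmic derivative of the characteristic function of $f$. Being continuous, $\psi$ is linear near $0$. Thus $f$ has the moments of a normal law, and is normal.
\end{proof}

Proposition \ref{prop:dom} leaves open the possibility that the most accurate vector is itself always efficient. The rest of the paper deals with this question.

\section{Weak efficiency for log-concave errors of equal scale}\label{sec:weak}

We use the inequality of Holley and Preston \cite{Preston}. Suppose that probability densities $p,p'$ on $\R^m$ satisfy $p(u\wedge u')p'(u\vee u')\ge p(u)p'(u')$ for all $u,u'$, where $\wedge,\vee$ are the coordinatewise minimum and maximum. Then $\int hp\le\int hp'$ for every nondecreasing $h$ that is integrable under both.

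\begin{theorem}\label{thm:weak}
Let $f\in\mathcal F$ be log-concave and let the scales be equal. The Pitman method is weakly efficient for every $n$, and efficient for $n\le4$. For $n=5$ there are such densities for which it is not efficient.
\end{theorem}

\begin{proof}
The function $V=-\log f$ is even and convex. We first show that
\begin{equation}\label{eq:row}
b_{1n}<0\ \text{ and }\ b_{1k}\le b_{nk}\ \ (1<k<n)\qquad\Longrightarrow\qquad\hat y_{1n}<0 .
\end{equation}
Let $y_1>y_n$, and obtain $y'$ by exchanging these two coordinates. For $1<k<n$, convexity gives
\[
V(y_{1k}-b_{1k})+V(y_{nk}-b_{nk})\ge V(y_{nk}-b_{1k})+V(y_{1k}-b_{nk}),
\]
since the arguments on the right lie between those on the left and have the same sum. Also $V(y_{1n}-b_{1n})\ge V(-y_{1n}-b_{1n})$, strictly if $y_{1n}$ is large. Hence $p_b(y)\le p_b(y')$, strictly on a set of positive measure. This proves (\ref{eq:row}).

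By (\ref{eq:inv}) we may assume from now on that $\hat y(b)=0$, so that its residuals are $-b_{ij}$. If it is not weakly efficient, we can label the items so that $b_{ij}<0$ for all $i<j$. This contradicts (\ref{eq:row}).

The case $n=3$ is covered by Theorem \ref{thm:unequal} below. Let $n=4$ and suppose that (\ref{eq:cut}) holds. If $|S|=2$, label the items so that $S=\{1,2\}$, $b_{12}\le0$ and $b_{34}\le0$. Again (\ref{eq:row}) gives a contradiction. Replacing $b$ by $-b$ reduces $|S|=1$ to $|S|=3$.

Let therefore $S=\{1,2,3\}$, so that $b_{i4}<0$ for $i\in S$. Fix $y_4=0$. There are numbers $t,c_1,c_2,c_3$ with $b_{ij}=c_i-c_j+t$ for $(i,j)=(1,2),(2,3),(3,1)$. Put $u_i=y_i-c_i$ and $\beta_i=b_{i4}-c_i$. The density of $u\in\R^3$ is proportional to
\[
f(u_{12}-t)f(u_{23}-t)f(u_{31}-t)\prod_{i=1}^3f(u_i-\beta_i).
\]
Let $\Phi(\beta)$ be its mean. For $\beta=0$ the density is invariant under cyclic shifts and under $u\mapsto(-u_1,-u_3,-u_2)$. So $\Phi(0)=0$, and by translation $\Phi$ fixes every constant vector.

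If $\beta\le\beta'$, convexity of $V$ gives the hypothesis of the Holley--Preston inequality factor by factor. Hence $\Phi$ is nondecreasing. Choose $i$ with the largest $\beta_i$. Then $-c_i=\Phi_i(\beta)\le\beta_i=b_{i4}-c_i$, which contradicts $b_{i4}<0$.

The example for $n=5$ is given in the Appendix.
\end{proof}

\section{Comparisons of unequal reliability}\label{sec:unequal}

\begin{theorem}\label{thm:unequal}
Let $f\in\mathcal F$. For $n=3$ the Pitman method is efficient for all scales. For each fixed $n\ge4$ the following are equivalent:
\begin{enumerate}
\item[(i)] for every choice of the scales there is an efficient minimax method;
\item[(ii)] for every choice of the scales the Pitman method is efficient;
\item[(iii)] $f$ is normal.
\end{enumerate}
\end{theorem}

The proof rests on the following lemma.

\begin{lemma}\label{lem:gram}
If $f\in\mathcal F$ is not normal, there are real numbers $p,s$ and $q\ne0$ such that $g(x)=f(x+p)f(s+qx)$ satisfies
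\[
\int xf(x)g(x)\,dx>0\qquad\text{and}\qquad\int f'(x)g(x)\,dx>0 .
\]
\end{lemma}

\begin{proof}
The derivative $f'$ exists almost everywhere and is bounded. By unimodality $(1+|x|)f'$ is integrable. Thus $f'$ and $xf$ are nonzero elements of $L^2(\R)$. They are linearly independent, since $f'=cxf$ would make $f$ normal.

Fix $s$ at which $f'(s)$ exists and is nonzero. The Gram matrix of $f'$ and $xf$ is invertible. So there are $p_0,q_0$ such that
\[
h=p_0f(s)\,f'+q_0f'(s)\,xf
\]
has a positive inner product with both $xf$ and $f'$. This is an open condition, so we may take $q_0\ne0$.

Let $g_t(x)=f(x+tp_0)f(s+tq_0x)$. The function $g_0$ is even, so both integrals vanish for it. We have $|g_t-g_0|\le Ct(1+|x|)$, and $(g_t-g_0)/t\to h$ almost everywhere as $t\downarrow0$. By dominated convergence both integrals are positive for $g=g_t$ and small $t>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unequal}]
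Let $n=3$. Under $p_b$, the residuals in positions $(1,2)$, $(2,3)$, $(3,1)$ are distributed as three independent scaled errors conditioned on having the sum $t=-b_{12}-b_{23}-b_{31}$. Let $f_1$ be the density of one of these errors and $g$ the density of the sum of the other two. A convolution of even unimodal densities is even and unimodal \cite{Wintner}. The mean of the chosen residual is a positive multiple of
\[
\int_0^\infty xf_1(x)\big(g(t-x)-g(t+x)\big)\,dx .
\]
So the three means are all nonnegative or all nonpositive, which excludes (\ref{eq:cut}).

Let $n\ge4$. Statements (i) and (ii) are equivalent by Proposition \ref{prop:price}, and (iii) implies (ii) by Example \ref{ex:normal}. Suppose that $f$ is not normal. Take $g$ from Lemma \ref{lem:gram}; it is positive, bounded and Lipschitz. Let $X,Z$ be independent with density $f$. As $\eta\downarrow0$, dominated convergence and $\E Z=0$ give
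\[
\E[Xg(X-\eta Z)]\to\int xfg>0,\qquad
\frac1\eta\,\E[Zg(X-\eta Z)]\to-\E Z^2\int fg'=\E Z^2\int f'g>0 .
\]
Fix $\eta>0$ for which both expectations are positive.

Let $b_{12}=-p$, $b_{13}=-s/q$, and $b_{ij}=0$ for all other $i<j$. For $\xi>0$ choose the scales
\[
\sigma_{1n}=\sigma_{12}=1,\qquad\sigma_{2n}=\eta,\qquad\sigma_{13}=1/|q|,\qquad\sigma_{2k}=\xi\quad(3\le k<n),
\]
and let all other scales be $1/\xi$. Fix $y_n=0$ and substitute $y_1=X$, $y_2=\eta Z$ and $y_k=y_2+\xi Z_k$ for $3\le k<n$. In these variables $p_b$ is proportional to $f(X)f(Z)\prod_kf(Z_k)$ times a uniformly bounded factor. As $\xi\downarrow0$, that factor tends pointwise to a positive constant times $g(X-\eta Z)$. Hence
\[
\hat y_{1n}\to\frac{\E[Xg(X-\eta Z)]}{\E g(X-\eta Z)}>0,\qquad
\hat y_{kn}\to\frac{\eta\,\E[Zg(X-\eta Z)]}{\E g(X-\eta Z)}>0\quad(2\le k<n).
\]
Since $b_{in}=0$ for all $i$, condition (\ref{eq:cut}) holds with $S=\{1,\dots,n-1\}$ for small $\xi$. Thus (ii) fails.
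\end{proof}

\section{Comparisons of equal reliability}\label{sec:equal}

The preceding construction uses very different scales. By Theorem \ref{thm:weak}, it has no counterpart with equal scales when $n=4$ and $f$ is log-concave. The characterization returns for large matrices.

\begin{theorem}\label{thm:equal}
Let the scales be equal, and let $f\in\mathcal F$ be real analytic on $\R$ with $f''(0)<0$. If $f$ is not normal, there is an $n_0$ such that, for every $n\ge n_0$, the Pitman method is not efficient and no efficient method is minimax. Consequently, efficient minimax methods exist for infinitely many orders if and only if $f$ is normal.
\end{theorem}

The idea is to adjust the last column until the residuals $\hat y_{in}-b_{in}$ have a common value. Efficiency would force this value to be zero, and the skewness of $p_b$ prevents that. We need three lemmas.

Write $V=-\log(f/f(0))$ and $\osc y=\max_iy_i-\min_iy_i$. Then $p_b$ is proportional to $e^{-H}$, where $H(y)=\sum_{i<j}V(y_{ij}-b_{ij})$. In this section $\E$ denotes expectation under $p_b$. The first lemma, proved by a Peierls type argument, shows that only the values of $V$ near zero matter when $b$ is small.

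\begin{lemma}\label{lem:local}
Let $f\in\mathcal F$ and $0<\delta\le1$, and suppose that $x^2/4\le V(x)\le x^2$ for $|x|\le3\delta$. There are $t\in(0,\delta/4]$ and $c>0$ such that, for all large $n$ and all $b$ with $\max|b_{ij}|\le t$,
\[
\int_{\osc y>2\delta}(1+\osc y)\,p_b(y)\,dy\le e^{-cn}.
\]
\end{lemma}

\begin{proof}
The constants $C$ below depend only on $f$ and $\delta$. Put $H_k(y)=\sum_{j\ne k}V(y_{jk}-b_{jk})$. These sum to $2H$, so $\min_kH_k\le2H/n$. Integration over a cube of side $t$ gives $\int e^{-H}\ge t^{n-1}e^{-2t^2n^2}$.

Where $H>8t^2n^2$, we have $e^{-H}\le e^{-4t^2n^2}\sum_ke^{-H_k}$ if $n\ge4$. Fixing $y_k=0$ and using $1+\osc y\le\prod_j(1+2|y_j|)$ shows that $\int(1+\osc y)e^{-H_k}\le C^n$. So this region contributes at most $n(C/t)^ne^{-2t^2n^2}$.

In the remaining region $H_k\le16t^2n$ for some $k$. Fix such a $k$ and put $y_k=0$. Since $V(x)\ge\min(x^2,1)/C$ on $\R$, we get
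\begin{equation}\label{eq:core}
\sum_j\min(y_j^2,1)\le Ct^2n .
\end{equation}
For small $t$ it follows that at least $n/2$ items satisfy $|y_j|\le\delta/4$. If $\osc y>2\delta$, then the set $D=\{i:|y_i|>\delta\}$ is nonempty.

Fix $D$ and the coordinates outside $D$. Let $H'$ be the part of $H$ that comes from pairs outside $D$. In the region under consideration,
\[
H\ge H'+\frac n2\sum_{i\in D}V(y_i/2),\qquad 1+\osc y\le\prod_{i\in D}(2+2|y_i|).
\]
If instead all coordinates in $D$ are placed in $[0,t]$, then $H\le H'+Ct^2n|D|$ by (\ref{eq:core}). Compare the two integrals over the coordinates in $D$, and then integrate over the other coordinates. This shows that the pair $(k,D)$ contributes at most $\eta_n^{|D|}$, where
\[
\eta_n=\frac{e^{Ct^2n}}{t}\int_{|x|>\delta}(2+2|x|)e^{-nV(x/2)/2}\,dx
\le\frac Ct\exp\Big(Ct^2n-\big(\tfrac n2-1\big)V(\delta/2)\Big).
\]
For a small fixed $t$ this is exponentially small in $n$. So is the sum over $k$ and $D$, which is at most $n((1+\eta_n)^n-1)$.
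\end{proof}

\begin{lemma}\label{lem:lap}
Let $(Lv)_i=\sum_{j\ne i}h_{ij}(v_i-v_j)$ for $v\in\R^n$, where $h_{ij}=h_{ji}\ge1/2$. Then $\osc v\le(4/n)\max_i|(Lv)_i|$.
\end{lemma}

\begin{proof}
If $v$ is largest at $i$ and smallest at $k$, then $(Lv)_i-(Lv)_k\ge\frac n2(v_i-v_k)$.
\end{proof}

The third lemma computes the skewness by integration by parts, as in Stein's method.

\begin{lemma}\label{lem:skew}
Let the error density be proportional to $e^{-U}$, where $U$ is even and smooth, $1/2\le U''\le2$, and $U'''$, $U''''$ are bounded. For any $b$ put
\[
u=y-\hat y(b),\quad r_{ij}=\hat y_{ij}(b)-b_{ij},\quad d_i=\sum_{j\ne i}U''(r_{ij}),\quad t_i=\sum_{j\ne i}U'''(r_{ij}).
\]
For each fixed integer $p\ge1$ the following hold, uniformly in $b$ and in the indices:
\begin{enumerate}
\item[(a)] $\E|u_{ij}|^p=O(n^{-p/2})$;
\item[(b)] $\sum_{j\ne i}\E\,U'(r_{ij}+u_{ij})=0$;
\item[(c)] for $i<n$, with a constant $C_p>0$ depending only on $p$,
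\[
\E\,u_{in}^{2p+1}=-C_p\left(\frac1{d_i}+\frac1{d_n}\right)^{p-1}\left(\frac{t_i}{d_i^3}-\frac{t_n}{d_n^3}\right)+O(n^{-p-3/2}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On the hyperplane $\sum y_i=0$ the Hessian of $-\log p_b$ is at least $(n/2)I$. By the Brascamp--Lieb inequality \cite[Theorem 5.1]{BL}, the centred absolute moments of order $p\ge1$ of a linear functional are then at most those under the normal law with covariance $(2/n)I$. This gives (a).

Let $e$ run over the pairs $j<l$. For a vector $v$ and a polynomial $F$ on $Y$, integration by parts gives
\begin{equation}\label{eq:parts}
\E\,\partial_vF=\E\Big[F\sum_ev_eU'(r_e+u_e)\Big].
\end{equation}
Taking $F=1$ and the unit vector $v=\mathbf e_i$ gives (b).

For (c), let $L$ be as in Lemma \ref{lem:lap} with $h_e=U''(r_e)$, and solve $Lv=\mathbf e_i-\mathbf e_n$. For $v^0=\mathbf e_i/d_i-\mathbf e_n/d_n$, all entries of $L(v-v^0)$ are $O(1/n)$. Hence $\osc(v-v^0)=O(n^{-2})$. It follows that $\max_e|v_e|=O(1/n)$, $\sum_e|v_e|=O(1)$, and
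\begin{equation}\label{eq:sK}
s:=v_{in}=\frac1{d_i}+\frac1{d_n}+O(n^{-2}),\qquad
K:=\sum_eU'''(r_e)v_e^3=\frac{t_i}{d_i^3}-\frac{t_n}{d_n^3}+O(n^{-3}).
\end{equation}
In particular $s$ is of exact order $1/n$.

Put $X=u_{in}$, so that $\E X=0$ and $\partial_vX=s$. Since $\sum_ev_eU''(r_e)u_e=u^\top Lv=X$, Taylor's formula gives
\[
\sum_ev_eU'(r_e+u_e)=\text{const}+X+Q+Q_1,\qquad Q=\frac12\sum_ev_eU'''(r_e)u_e^2 .
\]
By (a), the $L^2$ norms of $Q$ and $Q_1$ are $O(1/n)$ and $O(n^{-3/2})$. The left hand side has mean zero, so (\ref{eq:parts}) becomes
\begin{equation}\label{eq:stein}
\E[XF]=\E\,\partial_vF-\Cov(F,Q)-\Cov(F,Q_1).
\end{equation}

Fix $e$ and let $W=u_e-(v_e/s)X$. Then $\partial_vW=0$, and $W$ satisfies the bounds in (a). Apply (\ref{eq:stein}) to $F=X^{m-1}W^j$. By induction on $m$,
\[
\E[X^mW^j]=\mu_ms^{m/2}\,\E W^j+O(n^{-(m+j+1)/2})\qquad(m\ge0,\ j=0,1,2),
\]
where $\mu_m$ is the $m$th moment of the standard normal law. Expanding $u_e^2=(W+v_eX/s)^2$ and using $\mu_{2p+2}-\mu_{2p}=2p\mu_{2p}$, we obtain
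\[
\Cov(X^{2p},u_e^2)=2p\,\mu_{2p}s^{p-1}v_e^2+O(n^{-p-3/2}).
\]
Now (\ref{eq:stein}) with $F=X^{2p}$ reads
\[
\E X^{2p+1}=2ps\,\E X^{2p-1}-p\,\mu_{2p}s^{p-1}K+O(n^{-p-3/2}).
\]
Induction on $p$ and (\ref{eq:sK}) give (c), with $C_1=1$ and $C_p=2pC_{p-1}+p\mu_{2p}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equal}]
By Proposition \ref{prop:price} and Example \ref{ex:normal}, it suffices to find a matrix with an inefficient Pitman vector for non-normal $f$ and all large $n$. Rescaling the errors and $b$ by a common positive factor rescales all residuals of $\hat y$ by that factor. So we may rescale $f$ freely. There are two cases.

\medskip
\noindent\textbf{Case 1: $V'''$ is not a constant multiple of $V'$.} Rescale so that $V''(0)=1$. As $V$ is even, analytic and not quadratic,
\begin{equation}\label{eq:taylor}
V'(x)=x+\gamma x^{2k-1}+O(|x|^{2k+1})
\end{equation}
near zero, with $\gamma\ne0$ and $k\ge2$.

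\emph{Step 1: a strongly convex substitute.} Choose $\delta\in(0,1]$ with $1/2\le V''\le2$ on $[-4\delta,4\delta]$. Let $0\le\chi\le1$ be smooth and even, equal to $1$ on $[-3\delta,3\delta]$ and zero outside $[-4\delta,4\delta]$. Define $U$ by $U(0)=U'(0)=0$ and $U''=1+\chi\cdot(V''-1)$. Then $U=V$ on $[-3\delta,3\delta]$, Lemma \ref{lem:skew} applies to $U$, and $U'$ satisfies (\ref{eq:taylor}) on all of $\R$.

Lemma \ref{lem:local} applies to both $V$ and $U$. Let $t_0$ be the smaller of the two values of $t$. If $\max|b_{ij}|\le t_0$, the two versions of $p_b$ are proportional on $\{\osc y\le2\delta\}$. So the residuals of the two Pitman vectors differ by $O(e^{-cn})$. It is therefore enough to find such a $b$ for which, in the model given by $U$,
\begin{equation}\label{eq:goal}
r_{1n}=\dots=r_{n-1,n}=\rho,\qquad|\rho|\ge c'n^{-k},
\end{equation}
with $c'>0$ independent of $n$. We work with $U$ for the rest of Case 1.

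\emph{Step 2: the first $n-1$ items.} Near zero $V'''=\psi\circ V'$, where $\psi$ is analytic, odd and not linear. Hence $\psi(2x)\ne2\psi(x)$ for all small $x>0$. We can therefore fix $0<s<T\le t_0$ with
\[
V'(T)=2V'(s),\qquad\tau:=\tfrac14\big(V'''(T)-2V'''(s)\big)\ne0,\qquad V''(s)\ne1 .
\]
Let $N$ be odd with $1\le n-4N\le8$. Take disjoint sets $I_1,I_2,I_3\subset\{1,\dots,n-1\}$ of sizes $N,N,2N$, and a regular tournament on $I_1$. Put $b_{ij}=-T$ on $I_1\times I_2$. Put $b_{ij}=-s$ on $I_2\times I_3$, on $I_3\times I_1$ and on the arcs of the tournament. Extend by $b_{ji}=-b_{ij}$, and let the remaining entries with $i,j<n$ be zero. By construction,
\begin{equation}\label{eq:balance}
\sum_{j<n}U'(-b_{ij})=0\qquad(i<n).
\end{equation}

\emph{Step 3: the last column.} Let $b_{in}=\beta_i$ with $\beta\in[-1,1]^{n-1}$. Parts (a) and (b) of Lemma \ref{lem:skew} and Taylor's formula give $\sum_jU'(r_{ij})=O(1)$ for every $i$. Also $U'(r_{ij})-U'(-b_{ij})=h_{ij}\hat y_{ij}$ with some $h_{ij}=h_{ji}\in[1/2,2]$. By (\ref{eq:balance}), the sum $\sum_jh_{ij}\hat y_{ij}$ is $O(1)$ for $i<n$, and it is $O(1+n\max|\beta_j|)$ for $i=n$. Lemma \ref{lem:lap} gives
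\begin{equation}\label{eq:osc}
\osc\hat y=O\big(1/n+\max|\beta_j|\big).
\end{equation}
In particular the terms $h_{in}\hat y_{in}$ are $O(1)$. Applying Lemma \ref{lem:lap} to the first $n-1$ items alone, we get $\hat y_{i1}=O(1/n)$ for $i<n$, uniformly in $\beta$.

For large $n$ the continuous map $\beta\mapsto(\hat y_{i1})_{i<n}$ thus sends the cube into itself. Take a fixed point $\beta$, which exists by Brouwer's theorem. Then $r_{in}=\hat y_{in}-\hat y_{i1}=\hat y_{1n}=:\rho$ for all $i<n$. Moreover $\beta_i=O(1/n)$, so $\max|b_{ij}|\le t_0$ for large $n$. By (\ref{eq:osc}), $r_{ij}=-b_{ij}+O(1/n)$ for all pairs.

\emph{Step 4: the common residual.} The last estimate gives, with errors $O(1)$,
\[
(d_i,t_i)=(\alpha_1n,\tau n)\ \text{ on }I_1,\qquad(d_i,t_i)=(\alpha_2n,-\tau n)\ \text{ on }I_2,\qquad d_n=n,
\]
and $t_i=O(1)$ for all $i\notin I_1\cup I_2$. Here
\[
\alpha_1=\tfrac14\big(V''(T)+3V''(s)\big),\qquad\alpha_2=\tfrac14\big(V''(T)+2V''(s)+1\big)
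\]
are positive and different. The function $G(\alpha)=\alpha^{-3}(1+1/\alpha)^{k-2}$ is strictly decreasing. By (\ref{eq:taylor}) and Lemma \ref{lem:skew}, with $p=k-1$ in (c),
\[
\sum_{i<n}\E\,U'(u_{in})=-\tfrac14\gamma\,C_{k-1}\tau\big(G(\alpha_1)-G(\alpha_2)\big)n^{1-k}+O(n^{1/2-k}),
\]
and the leading coefficient is not zero. On the other hand, (b) for item $n$ says that $\sum_{i<n}\E\,U'(\rho+u_{in})=0$. Since $U''\le2$, the two sums differ by at most $2n|\rho|$. This proves (\ref{eq:goal}).

\medskip
\noindent\textbf{Case 2: $V'''=\lambda V'$.} If $\lambda<0$, then $f$ is periodic, which is impossible. If $\lambda=0$, then $f$ is normal. So $\lambda>0$, and after rescaling $f$ is proportional to $\exp(-\kappa\cosh x)$ with $\kappa>0$. We give a construction for each fixed $n\ge10$.

\emph{Step 1: merging items.} Split the first $n-1$ items into three classes of sizes $N_1=n-7$ and $N_2=N_3=3$. Put $\omega_a=N_a/(n-1)$ for $a=1,2,3$. Within each class, let $b_{ij}=\Lambda$ along a directed Hamiltonian cycle and $b_{ij}=0$ on the other pairs. The differences $y_e$ along a cycle sum to zero, so the factor of $p_b$ coming from that cycle is proportional to
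\[
\exp\Big(-\frac{\kappa e^\Lambda}2\sum_e(e^{-y_e}-1+y_e)-\frac{\kappa e^{-\Lambda}}2\sum_e(e^{y_e}-1-y_e)\Big).
\]
Normalized as a law of the differences within the class, it tends to the point mass at zero as $\Lambda\to\infty$, together with its first absolute moments. The other factors are bounded and continuous, and those in the last column decay faster than exponentially. So $\hat y$ tends to the mean under the density obtained by giving all items of class $a$ a common value $u_a$ and omitting the factors within the classes. It suffices to make the last residuals equal and nonzero under this limiting density, to which $\E$ now refers.

Let $e$ run over $(1,2),(2,3),(3,1)$. Fix numbers $h_e>1$, to be chosen in Step 3, and let $\tanh r_e=1/h_e$. For $e=(a,a')$ give all entries from class $a$ to class $a'$ the value $-r_e$, except for two entries $-r_e\pm s_e$. Up to a constant, they contribute
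\[
\kappa(N_aN_{a'}-2+2\cosh s_e)\cosh(u_e+r_e)
\]
to $H$. For any large $M$ we can choose $s_e$ so that this equals $M(h_e\cosh u_e+\sinh u_e)$. Finally, let $b_{in}=\beta_a$ for $i$ in class $a$. Normalize by $\sum_a\omega_au_a=0$, take $\beta$ in the same plane, and put $z=u-\beta$.

\emph{Step 2: the common residual.} Given $u$, the density of $y_n$ is proportional to $\exp(-\kappa\sum_aN_a\cosh(z_a-y_n))$. It is symmetric about
\[
\phi(z)=\frac12\log\frac{\sum_a\omega_ae^{z_a}}{\sum_a\omega_ae^{-z_a}}=\frac16\sum_a\omega_az_a^3+O(|z|^5).
\]
Integrating out $y_n$ leaves a positive, bounded, smooth and even factor $J(z)$. So $u$ has a density proportional to $J(u-\beta)e^{-MP(u)}$ on the plane, where
\[
P(u)=\sum_e(h_e\cosh u_e+\sinh u_e)=P(0)+\frac12\sum_eh_eu_e^2+\frac16\sum_eu_e^3+O(|u|^4)
\]
near zero, and $P$ is strongly convex.

Laplace's method gives $\E u=O(1/M)$, uniformly for $|\beta|\le1$. By Brouwer's theorem we can choose $\beta=\E u$. Then $\beta=O(1/M)$ and $\E z=0$, so all last residuals equal $-\E\phi(z)$.

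Since $J$ is even, $J(u-\beta)=J(0)+O(|u|^2+M^{-2})$. By Laplace's method again, the polynomial moments of $\zeta=\sqrt M u$ agree up to $O(1/M)$ with those of the normal density proportional to $\exp(-\frac12\sum_eh_e\zeta_e^2)$, multiplied by $1-\sum_e\zeta_e^3/(6\sqrt M)$. Under that normal law $\Cov(\zeta_a,\zeta_e)=v^a_e$. Here $Lv^a=\mathbf e_a-\omega$, and $L$ is the operator of Lemma \ref{lem:lap} on three points with coefficients $h_e$. Wick's formula yields
\[
\E z_a^3=-M^{-2}\sum_e(v_e^a)^3+O(M^{-5/2}).
\]
The three numbers $v^a_e$ sum to zero, so the sum of their cubes is three times their product. Also $\E|z|^5=O(M^{-5/2})$. Hence
\[
-\E\phi(z)=\frac{\Gamma}{2M^2}+O(M^{-5/2}),\qquad\Gamma=\sum_a\omega_a\,v^a_{12}v^a_{23}v^a_{31}.
\]

\emph{Step 3: the choice of $h_e$.} Let $h_{31}=2$, $h_{23}=h$, $h_{12}=h^2$ and $g^a=\mathbf e_a-\omega$. As $h\to\infty$, the equation $Lv^a=g^a$ gives $h^2v^a_{12}\to g^a_1$, $hv^a_{23}\to-g^a_3$ and $hv^a_{31}\to g^a_3$. Therefore
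\[
h^4\,\Gamma\to-\sum_a\omega_a\,g_1^a(g_3^a)^2=\omega_1\omega_3(1-2\omega_3)>0 .
\]
Choose $h$, then $M$, then $\Lambda$ large enough. All residuals $\hat y_{in}-b_{in}$, $i<n$, are then positive, so $\hat y(b)$ is inefficient.
\end{proof}

\section{Conclusions and open questions}\label{sec:concl}

\subsection{Conclusions}

For log-normal errors, efficiency and minimax accuracy are compatible. No other density in $\mathcal F$ has this property for all scales once $n\ge4$. With equal scales, no other analytic density in $\mathcal F$ with $f''(0)<0$ has it for large $n$. This includes the logistic density, Student's densities of finite variance and nontrivial finite mixtures of centred normal densities.

Whenever the conflict occurs, any repair that makes the Pitman method efficient, by the linear program of \cite{BF} or otherwise, strictly increases its worst-case risk. Weak efficiency, by contrast, costs nothing when the scales are equal and $f$ is log-concave.

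\subsection{Open questions}

The proofs show that the last term of (\ref{eq:price}) is positive, but give no useful estimate of it, and it may be very small. Its largest possible ratio to $R^*$ is not known.

The order $n_0$ obtained in Theorem \ref{thm:equal} depends on $f$. We do not know whether $n_0=5$ always suffices, or whether the theorem holds for every non-normal density in $\mathcal F$.

It is also open whether the Pitman method remains weakly efficient for log-concave errors of unequal scales.

\section*{Appendix}

We prove the last statement of Theorem \ref{thm:weak}. First let the errors be uniform on $[-1,1]$. Then $\hat y(b)$ is the centroid of the polytope $\{y:|y_{ij}-b_{ij}|\le1\text{ for all }i,j\}$, whenever this has positive volume.

For $q\ge2$ and small $t\ge0$, let $P_t$ be the polytope of all $u\in\R^4$ with $u_2+u_3=0$ and
\[
u_{21}\le0,\quad u_{32}\le0,\quad u_{43}\le0,\quad u_{13}\le1,\quad u_{24}\le q,\quad u_{14}\le1+q-t .
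\]
Each pair occurs in exactly one inequality $u_{ij}\le k_{ij}$. For that pair put $b_{ij}=\eta k_{ij}-1$. For small $\eta>0$ the comparisons among the first four items confine them, modulo constants, exactly to $\eta P_t$. Let $c_t$ be the centroid of $P_t$, and put $b_{i5}=\eta(c_t)_i$.

Write $\phi(z)=(\max_iz_i+\min_iz_i)/2$. Given $(y_1,\dots,y_4)=\eta u$, the coordinate $y_5$ ranges over an interval of length $2+O(\eta)$ with midpoint $\eta\phi(u-c_t)$. Hence
\[
\hat y_{i5}-b_{i5}=-\eta\Psi(t)+O(\eta^2)\qquad(1\le i\le4),
\]
where $\Psi(t)$ is the average of $\phi(u-c_t)$ over $P_t$. It suffices to arrange $\Psi(t)<0$.

Let $u$ be uniform on $P_0$, where the last inequality is redundant. Given $d=u_{23}\in[0,1]$, the coordinates $u_1$ and $u_4$ are independent and uniform on $[d/2,1-d/2]$ and $[d/2-q,-d/2]$. So $c_0=(1/2,m,-m,-q/2)$ with $0<m<1/2$. For $Z=u-c_0$, the vector $-Z$ has the same law as $(Z_1,Z_3,Z_2,Z_4)$. Therefore $\Psi(0)=0$, and the numbers
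\[
\pi_i=\E\,\partial_i\phi(Z)=\tfrac12\Pr(Z_i\text{ is the largest or the smallest coordinate})
\]
satisfy $\pi_2=\pi_3$.

The polytope $P_t$ is obtained from $P_0$ by cutting off a corner at the vertex $(1,0,0,-q)$. Let $\mu>0$ be the relative volume of the corner, and let $z^*=(1/2,-m,m,-q/2)$ be that vertex minus $c_0$. As $t\downarrow0$ we have $c_t=c_0-\mu z^*+o(\mu)$, and so
\[
\frac{\Psi(t)}\mu\to\sum_i\pi_iz_i^*-\phi(z^*)=\frac{\pi_1}2-\frac14+\frac q4(1-2\pi_4).
\]
Here $1-2\pi_4=\E[D/(q-d)]$, where $D$ is the range of $Z_1,Z_2,Z_3$.

As $q\to\infty$, the law of $(\ell_1,\ell_2,\ell_3)=(u_{12},u_{23},1-u_{13})$ tends to the uniform law on the standard simplex. In the limit $Z_{12},Z_{23},Z_{31}$ equal $\ell_i-1/3$, and $Z_4$ is independently the largest or the smallest coordinate, each with probability $1/2$. By cyclic symmetry $\pi_1\to1/6$. The displayed limit therefore tends to
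\[
-\frac16+\frac14\,\E\max_i\Big|\ell_i-\frac13\Big|<-\frac16+\frac14\cdot\frac23=0 .
\]
Choose $q$ large, then $t$ small, then $\eta$ small. The four residuals $\hat y_{i5}-b_{i5}$ are then positive.

Finally, the functions $\exp(-x^{2k})$ are bounded by $\exp(1-x^2)$ and tend almost everywhere to the indicator of $[-1,1]$ as $k\to\infty$. By dominated convergence, the same matrix has an inefficient Pitman vector for the density proportional to $\exp(-x^{2k})$ when $k$ is large. This density is log-concave and belongs to $\mathcal F$. \qed

\end{document}
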